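# Tiny Clusters in One Pass: A Square-Root Barrier for Memory in Bipartite Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to recover the right clusters of a bipartite stochastic block model in one pass over its $m$ left vertices. The graph has $n\ge m$ right vertices and constant edge probabilities. Left clusters have expected size at least $\ell$, and right clusters have size $O(\delta)$ and pairwise distance at least $\delta$, where $\ell$ and $\delta$ are at least polylogarithmic. With running time unrestricted, we determine the worst-case memory up to a factor $n^{o(1)}$, except when $\ell$ lies roughly between $\sqrt{m/\delta}$ and $\sqrt m$.

For $m=n$ and $\delta=n^{o(1)}$, the answer is $n^2/\ell$ when $\ell$ is polynomially below $\sqrt n$ and $n^2/\ell^2$ when it is polynomially above. The memory therefore drops from $n^{3/2}$ to $n$ at the planted clique threshold. The lower bounds are unconditional. They also show that detecting a planted $K\times K$ biclique in one pass takes $n^{2-o(1)}/K^2$ bits for $\operatorname{polylog}n\le K\le n^{1/3-\varepsilon}$, which is optimal.

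## 1 Introduction

Neumann [11] showed that right clusters of size $n^\varepsilon$ can be found in a random bipartite graph, provided the left clusters are large. He conjectured that his tradeoff between the two sizes is optimal. His evidence was the $\sqrt n$ barrier of Hajek, Wu and Xu [8], which rests on the planted clique conjecture.

The graphs that motivate the model, such as purchase records, are large and arrive one customer at a time. Neumann and Miettinen [12] therefore asked for the right clusters after a single pass over the left vertices. When the noise is so sparse that a left vertex has about as many noise edges as cluster edges, they need little more memory than the output occupies.

This paper treats dense noise, where a tiny cluster accounts for a vanishing share of each neighborhood. We show that the square-root barrier then appears as a polynomial jump in memory, and that this can be proved without any hardness assumption.

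**Bipartite Stochastic Block Models in a Stream.** The right side $V$ has $n$ vertices and contains clusters $V_1,\dots,V_k$, which may overlap arbitrarily. The $m$ left vertices arrive one by one, each with an independent hidden label drawn from a fixed distribution on $\{1,\dots,k\}$. A vertex with label $i$ is joined to each $v\in V$ independently, with probability $p$ if $v\in V_i$ and $q$ otherwise. We call its neighborhood a *row*.

An instance is *admissible* if:

- every label has probability at least $\pi=\ell/m$;
- $|V_i\triangle V_{i'}|\ge\delta$ for all $i\ne i'$;
- $|V_i|\le4\delta$ for all $i$.

One right cluster may be empty, as happens in both real datasets of [11]. Our hard instances use such a cluster.

An algorithm with *memory* $M$ is in one of $2^M$ states between rows, and computes its output from the final state. It knows $k,p,q,m,\ell,\delta$, may be randomized, and has unlimited time. Let $M^*$ be the least memory that suffices to output $\{V_1,\dots,V_k\}$ with probability $2/3$ on every admissible instance.

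Throughout, $p$ and $q$ are constants, $n$ is large, and
$$m\le n,\qquad \log^5n\le\ell\le m/2,\qquad \log^5n\le\delta\le n/8.$$
The letters $C,c$ denote positive constants depending only on $p,q,\varepsilon$. The notation $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-o(1)$.

**Main Theoretical Results.** Put
$$M_1=\frac{m\delta}{\ell}+\frac{mn}{\ell^2},\qquad M_2=\frac{mn}{\ell\delta}.$$

**Theorem 1.** *Let $0<q<p<1$ and $\varepsilon>0$ be constants. Then $M_1n^{-o(1)}\le M^*\le\tilde O(M_1+M_2)$. Moreover:*

1. *If $\ell\ge\sqrt m\log n$ or $\ell\le\delta$, then $M^*=M_1\,n^{\pm o(1)}$.*
2. *If $\ell^2\delta\le mn^{-\varepsilon}$, then $M^*=(M_1+M_2)\,n^{\pm o(1)}$.*

The term $M_1$ pays for reading off the right clusters, and is needed even if the labels are known. The term $M_2$ pays for finding a cluster in the first place. For $m=n$, $\delta=n^{o(1)}$ and $\ell=n^a$, the theorem gives
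$$M^*=\begin{cases}n^{2-a\pm o(1)}&\text{if }0<a<1/2,\\ n^{2-2a\pm o(1)}&\text{if }1/2<a<1.\end{cases}$$
Below the barrier, an algorithm thus needs room for about $m/\ell$ entire rows. This holds even when there is only one nonempty right cluster and it has polylogarithmic size.

The lower bound $M_2$ is our main contribution. It concerns the *planted stream*, in which a hidden set $W$ contains each right vertex independently with probability $\rho=2\delta/n$. Each row has right cluster $W$ with probability $\pi$, and the empty right cluster otherwise. In the *null stream* all edges have probability $q$.

**Theorem 2.** *Let $0<q<p\le1$ and $0<\varepsilon<1/2$ be constants, and let $\delta\le n^{1/2-\varepsilon}$. Consider a one-pass algorithm with memory $M$, and suppose that either*

*(a) $\ell^2\delta\le mn^{-\varepsilon}$ and $M\le mn^{1-\varepsilon}/(\ell\delta)$, or*

*(b) $\ell^2\le mn^{-\varepsilon}$ and $M\le mn^{1-\varepsilon}/(\ell^2\delta)$.*

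*Then the algorithm distinguishes the planted stream from the null stream with advantage $o(1)$. If it outputs at most $\sqrt n$ vertices, then with high probability only $O(1)$ of them lie in $W$.*

Taking $m=n$, $p=1$ and $\ell=2\delta=K$ gives the planted biclique problem with expected side length $K$. Detection needs $n^{2-o(1)}/K^2$ bits for $K\le n^{1/3-\varepsilon}$, which is optimal (Section 3). It needs $n^{2-o(1)}/K^3$ bits for $K\le n^{1/2-\varepsilon}$. The best earlier bound we know of is $\tilde\Omega(n^2/K^4)$ [5].

**Limitations.** Theorem 1 leaves a gap when $\ell>\delta$ and $\ell$ is roughly between $\sqrt{m/\delta}$ and $\sqrt m$. We treat only one pass. Our algorithm uses exhaustive search, so the results describe memory and do not settle Neumann's conjecture about efficient algorithms.

## 2 Related Work

**Bipartite Stochastic Block Models.** The model is from [11], with independent labels in place of a fixed partition. The streaming algorithm of [12] uses $\tilde O(ks)$ space for right clusters of size at most $s$, and its guarantee assumes $q=O(s/n)$. Theorem 1 shows that no such guarantee is possible for constant $q$. The survey [10] names scalability as perhaps the main practical open problem in the related area of Boolean matrix factorization.

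**Planted Bicliques.** The version with independent rows is due to Feldman et al. [4], who proved a square-root barrier for statistical query algorithms. Rácz and Schiffer [13] showed that about $n^2/K^2$ edge queries are necessary and sufficient to detect a planted clique, and we use their idea of searching a small random submatrix. Rashtchian et al. [14] proved communication and sketching lower bounds.

The closest work is by Garg, Hastings, Pabbaraju and Sharan [5]. They prove a memory bound of $\tilde\Omega(mn/K^4)$ for row streams of constant density. Unlike ours, their bound also covers any constant number of passes.

**Memory Lower Bounds.** Section 4 follows the plan of Raz [15] and Garg, Raz and Tal [7]: show that each state which knows too much is extremely unlikely, and take a union bound over states. Garg, Kothari, Liu and Raz [6] showed that weak samples strengthen such bounds.

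In our problem, states that know a lot about $W$ are common. An algorithm that stores the latest row holds a planted row about $\ell$ times during the pass. The new ingredient is a linear program that charges for such knowledge only while it is remembered. We combine it with the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [9], a tool that Fei, Minzer and Wang [3] applied to streaming Max-Cut. Section 5 adapts the distributed data processing argument of Braverman et al. [2].

## 3 Recovering the Clusters in One Pass

As in [11], we first learn to label left vertices and then let them vote. Each of the following steps has its own third of the stream. We ignore the rounding of batch lengths.

**The Algorithm.**

1. *Screen.* If $\ell<\sqrt m\log n$, set $V'=V$. Otherwise, cut the rows into batches of $\pi^{-2}\log^{3/2}n$ and distribute the right vertices evenly among the batches. Put $v$ into $V'$ if its edge frequency in its batch exceeds $q+\pi(p-q)/2$.

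2. *Search.* Form $Q$ by keeping each vertex of $V'$ with probability $\log^2n/\delta$. Store the restrictions $x_u$ to $Q$ of the next $\pi^{-1}\log^4n$ rows. A *candidate* is a family $\mathcal C$ of $k$ subsets of $Q$ with sizes at most $8\log^2n$ and pairwise distances at least $\frac12\log^2n$. Choose a candidate maximizing the score
$$\prod_u\max_{P\in\mathcal C}\Pr\nolimits_P[x_u],$$
where $\Pr_P$ is the law of a restricted row with right cluster $P$.

3. *Vote.* Label each further row by its most likely member of $\mathcal C$. Cut the rows into batches of $\pi^{-1}\log^2n$ and distribute $V$ evenly among the batches. Put $v$ into a cluster if, in its batch, more than a $(p+q)/2$ fraction of the rows with that label contain $v$.

**Proposition and Analysis.**

**Proposition 3.** *With high probability the algorithm recovers all right clusters using memory $\tilde O(M_1+M_2)$. If $\ell\ge\sqrt m\log n$, it uses memory $\tilde O(M_1)$.*

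*Proof.* All statements below hold with high probability. If screening is performed, there is at least one batch, and Hoeffding's inequality gives $V'=\bigcup_iV_i$. By Chernoff bounds, the sets $Q_i=V_i\cap Q$ form a candidate, and each label occurs at least $\frac12\log^4n$ times among the stored rows. Condition on $Q$ and on these labels.

Let $\tau=\sqrt{pq}+\sqrt{(1-p)(1-q)}<1$. For a candidate $\mathcal C$ and a row $x$ with label $i$,
$$\mathbb E\sqrt{\max_{P\in\mathcal C}\Pr\nolimits_P[x]\big/\Pr\nolimits_{Q_i}[x]}\ \le\ \sum_{P\in\mathcal C}\tau^{|P\triangle Q_i|}.$$
At most one member of $\mathcal C$ has distance less than $\frac14\log^2n$ from $Q_i$. The sum is therefore at most $1+n^{-2}$ if $Q_i\in\mathcal C$, and at most $\tau+n^{-2}$ otherwise.

By Markov's inequality, a candidate that misses $b\ge1$ of the sets $Q_i$ reaches the score of the true candidate with probability at most $e^{-cb\log^4n}$. There are $e^{O(b\log^3n)}$ such candidates, so the search returns the true one.

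Each later row is mislabeled with probability at most $k\tau^{(\log^2n)/2}$, so all labels are correct. Every label occurs at least $\frac12\log^2n$ times in every voting batch. By Hoeffding's inequality, all votes are correct.

Screening and voting each use $\tilde O(mn/\ell^2)$ counters at a time. The output and the screened set take $\tilde O(k\delta)$ bits, where $k\le m/\ell$. The search stores $\tilde O(\pi^{-1}(1+|V'|/\delta))$ bits. This is always $\tilde O(M_2)$. After screening we have $|V'|\le4k\delta$, so it is $\tilde O(m^2/\ell^2)\le\tilde O(M_1)$. ∎

For detection in the planted stream, $\tilde O(M_2)$ bits suffice. Store a submatrix with $2\pi^{-1}\log^2n$ rows and $2\rho^{-1}\log^2n$ columns. With high probability it contains a $\log^2n\times\log^2n$ block of density above $(p+q)/2$. In the null stream, such a block exists with probability at most $n^{2\log^2n}e^{-c\log^4n}=o(1)$.

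## 4 The Cost of Finding One Cluster

This section proves Theorem 2. We cover the posterior of $W$ by product distributions, and charge more for those that reveal more about $W$. We then show that a cheap cover exists except in extremely unlikely states.

### 4.1 Inequalities for Product Distributions

We use two standard facts. First, let $\zeta_v$ be independent, centered and bounded by $\beta$ in absolute value, and write $\zeta_S=\prod_{v\in S}\zeta_v$. For $h\ge2$,
$$\Big\|\sum_Sb_S\zeta_S\Big\|_h^2\le\sum_S(h\beta^2)^{|S|}b_S^2.\tag{1}$$
For uniform signs this follows from Bonami's inequality [1]. The general case follows by Jensen's inequality, after randomly rounding each $\zeta_v$ to $\pm\beta$ without changing its conditional mean.

Second, if $Y$ is centered and $\|Y\|_h\le ah$ for all $h\ge2$, then
$$\log\mathbb Ee^{\theta Y}\le C\theta^2a^2\qquad\text{for }|\theta|\le c/a.\tag{2}$$
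If $\|Y\|_h\le a\sqrt h$ for all $h\ge2$, the same bound holds for every $\theta$ [16, Propositions 2.5.2 and 2.7.1].

Now let $W$ contain each element of a finite set $F$ independently with probability $\alpha\le1/2$. Put $z_v=\mathbf 1[v\in W]-\alpha$ and $\sigma^2=\alpha(1-\alpha)$. Every function of $W$ has a unique expansion $f=\sum_Sc_Sz_S$. Let $f^{=t}$ be its part of degree $t$, and let $T_\gamma f=\sum_t\gamma^tf^{=t}$. The derivative $\partial_Sf$ in the variables of $S$ is an alternating sum of the $2^{|S|}$ restrictions of $f$.

The next two lemmas are versions of results in [9]. We prove them in the form we need.

**Lemma 4.** *For even $h\ge2$ and $\gamma=2^{-h}$,*
$$\mathbb E|T_\gamma f|^h\le\sum_S\sigma^{2|S|}\|\partial_Sf\|_2^h.$$

*Proof.* We allow $f$ to take values in a Euclidean space, and use induction on $|F|$. The empty case is trivial.

For vectors $a,b$, the coefficient of $z^i$ in the polynomial $|a+\gamma zb|^h$ has absolute value at most $\binom hi\gamma^i|a|^{h-i}|b|^i$. Since $\mathbb Ez_v=0$ and $\mathbb E|z_v|^i\le\sigma^2$ for $i\ge2$,
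$$\mathbb E|a+\gamma z_vb|^h\le|a|^h+\sigma^2\big(|a|^{h-2}|b|^2+|b|^h\big)\le\big(|a|^2+\sigma^2|b|^2\big)^{h/2}+\sigma^2|b|^h.$$
Write $f=f_0+z_vf_1$ with $f_0,f_1$ independent of $z_v$. Then
$$\mathbb E|T_\gamma f|^h\le\mathbb E|T_\gamma(f_0,\sigma f_1)|^h+\sigma^2\,\mathbb E|T_\gamma f_1|^h.$$
Apply the induction hypothesis to both terms. For $v\notin S$ we have $\|\partial_S(f_0,\sigma f_1)\|_2=\|\partial_Sf\|_2$ and $\partial_Sf_1=\partial_{S\cup\{v\}}f$, which gives the claim. ∎

**Lemma 5.** *Fix an integer $j\ge1$, and let $\Lambda$ be sufficiently large in terms of $j$. Suppose that $0\le\phi\le\Lambda^j$ and that $\mathbb E[\phi\mid S\subseteq W]\le\Lambda^{|S|}$ for all $S\subseteq F$. Then $\|\phi^{=t}\|_2\le(2\Lambda)^t$ for all $t$.*

*Proof.* For $S'\subseteq S$ we have $\mathbb E[\phi\mid W\cap S=S']\le\Lambda^{|S'|}2^{|S\setminus S'|}$. Hence $g_S=(2\Lambda)^{-|S|}\partial_S\phi$ satisfies $\|g_S\|_1\le1$ and $\|g_S\|_\infty\le\Lambda^j$.

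We show by induction on $t$ that $\|g_S^{=t}\|_2\le(2\Lambda)^t$ for all $S$. The two bounds above settle $t=0$ and $t\ge j$. For $1\le t<j$, let $f=g_S^{=t}$ and suppose that $y=\|f\|_2>(2\Lambda)^t$.

For nonempty $S'$, the derivative $\partial_{S'}f$ is either zero or $(2\Lambda)^{|S'|}g_{S\cup S'}^{=t-|S'|}$. By induction its $2$-norm is at most $y$. Lemma 4 with $h=2j$ now gives
$$\gamma^{th}\|f\|_h^h\le y^{h-2}\sum_{S'}\sigma^{2|S'|}\|\partial_{S'}f\|_2^2=2^ty^h.$$
By Hölder's inequality,
$$y^2=\mathbb E[g_Sf]\le\|g_S\|_1^{1-1/h}\|g_S\|_\infty^{1/h}\|f\|_h\le\Lambda^{1/2}(2/\gamma)^jy.$$
For large $\Lambda$ this implies $y\le2\Lambda$, a contradiction. ∎

### 4.2 Templates and Tests

We may assume $p=1$. Indeed, keeping each edge with probability $p$ turns a stream with parameters $(1,q/p)$ into one with parameters $(p,q)$. We may also fix all random coins, since our bounds are uniform over deterministic algorithms with time-dependent transitions.

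Let $d=1$ in case (a) of the theorem and $d=0$ in case (b). Set
$$\Lambda=n^{\varepsilon/20},\qquad j=\lceil40/\varepsilon\rceil,\qquad H=\frac1{\pi\rho\,\ell^{1-d}}.$$
Then $\Lambda^j\ge n^2$, and the hypotheses imply
$$\pi\delta^d\le m\pi^2\delta^d\le n^{-\varepsilon},\tag{3}$$
$$\sqrt n\le H\le\frac1{\pi\rho},\qquad m\pi^2\rho^{1+d}H=(\ell\rho)^d\le1,\qquad M\le\frac{2H}{\Lambda^{20}}.\tag{4}$$

Write $\mathbb P_0$ and $\mathbb E_0$ for the null stream, and put $\xi_v=\mathbf 1[v\in x]/q-1$ for a row $x$. Relative to a null row, a planted row has density
$$L_W(x)=\prod_{v\in W}(1+\xi_v).$$
Given $W$, a row of the planted stream therefore has density $1-\pi+\pi L_W$.

A *template* $\mu=(T,F,r)$ consists of disjoint sets $T,F\subseteq V$ and an integer $r\ge0$. We identify it with the distribution of the union of $T$ and a random subset of $F$ that includes each element independently with probability $\rho_r$. Here
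$$\rho_0=\rho,\qquad\rho_{r+1}=\frac{\rho_r/q}{1-\rho_r+\rho_r/q}.$$
The *level* of $\mu$ is $\operatorname{lev}(\mu)=|T|+r$. The prior of $W$ has level zero, and $\rho_r\le C\rho$ for $r\le j$.

Templates are closed under two operations. Conditioning on $S\subseteq W$, for $S\subseteq F$, raises the level by $|S|$. Observing a planted row $x$ raises it by one, because
$$\mu(W)L_W(x)=\bar L(x)\,\mu^x(W),\tag{5}$$
where
$$\mu^x=(T,F\cap x,r+1),\qquad\bar L=L_T\prod_{v\in F}(1+\rho_r\xi_v).$$

Let $\nu$ be a nonnegative measure on the subsets of $V$, and let $|\nu|$ be its total mass. A *cover* of $\nu$ is a pointwise inequality
$$\nu\le\sum_{\mu:\ \operatorname{lev}(\mu)<j}w_\mu\,\mu+\eta,$$
with weights $w_\mu\ge0$ and a nonnegative measure $\eta$. Its *cost* is
$$\sum_\mu w_\mu\Lambda^{\operatorname{lev}(\mu)}+\Lambda^j|\eta|.$$

A *test* is a function $\psi:2^V\to[0,\Lambda^j]$ such that $\mathbb E_\mu\psi\le\Lambda^{\operatorname{lev}(\mu)}$ for every template $\mu$. This condition is automatic for levels $j$ and above. By linear programming duality,
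$$\text{the least cost of a cover of }\nu\ =\ \max_{\text{tests }\psi}\langle\psi,\nu\rangle.\tag{6}$$

### 4.3 The Effect of One Row

We first remove the terms of lowest degree from the row density. The stream barely changes when we do so, and the remaining terms have much lighter tails.

Fix a template $\mu=(T,F,r)$ of level less than $j$. For $v\in F$, put
$$z_v=\mathbf 1[v\in W]-\rho_r,\qquad\zeta_v=\frac{\xi_v}{1+\rho_r\xi_v}.$$
On the support of $\mu$ we have
$$L_W=\bar L\prod_{v\in F}(1+z_v\zeta_v).\tag{7}$$
Let $\bar{\mathbb P}$ be the row distribution with density $\bar L$. Under $\bar{\mathbb P}$, the $\zeta_v$ are independent, centered and bounded by $\beta=2/q$. Define
$$\mathcal E=\{x:\bar L(x)\le\Lambda\},\qquad A=\mathbf 1_{\mathcal E}\,\bar L\Big(1+d\sum_{v\in F}z_v\zeta_v\Big),\qquad R_\mu=\mathbf 1_{\mathcal E}L_W-A.$$
The *modified density* is
$$f_\mu(W,x)=1+\pi\big(R_\mu(W,x)-\mathbb E_0R_\mu(W,\cdot)\big).$$

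**Lemma 6.** *Let $W$ be in the support of $\mu$, with $|W|\le4\delta$. Then $f_\mu(W,\cdot)$ is a probability density, and*
$$|f_\mu-1-\pi\mathbf 1_{\mathcal E}L_W|\le C\pi\Lambda\delta^d=o(1).\tag{8}$$
*Its Kullback–Leibler divergence from $1-\pi+\pi L_W$ is at most $C\Lambda\pi^2\delta^d$.*

*Proof.* We have $\sum_v|z_v|\le|W|+n\rho_r\le C\delta$, so $|A|\le C\Lambda\delta^d$. Together with (3), this gives (8). Thus $f_\mu$ is nonnegative, and its mean is one by definition. Also,
$$\mathbb E_0A^2\le\Lambda\,\bar{\mathbb E}\Big(1+d\sum_vz_v\zeta_v\Big)^2\le\Lambda\Big(1+d\beta^2\sum_vz_v^2\Big)\le C\Lambda\delta^d.$$

Let $\omega=\mathbb E_0[\mathbf 1_{\mathcal E^c}L_W]$ be the probability that a planted row lies outside $\mathcal E$. Since $\bar L\le q^{-j}\exp(\rho_r\sum_{v\in F}\xi_v)$, such a row has $\rho_r\sum_{v\in F}\xi_v\ge2$. For a planted row, this quantity has mean at most $\rho_r|W|/q\le C\delta^2/n=o(1)$. Hoeffding's inequality gives
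$$\omega\le\exp\big(-c/(n\rho_r^2)\big)\le\exp(-cn^{2\varepsilon})\le\pi.$$

The true density minus the modified one equals
$$\pi(A-\mathbb E_0A)+\pi\mathbf 1_{\mathcal E^c}L_W-\pi\omega.$$
The true density is at least $\max\{1/2,\pi L_W\}$. So the $\chi^2$-divergence is at most
$$3\big(2\pi^2\,\mathbb E_0A^2+\pi\omega+2\pi^2\omega^2\big)\le C\Lambda\pi^2\delta^d,$$
and it bounds the Kullback–Leibler divergence. ∎

The next lemma shows that one modified row rarely changes the value of a fixed test by much.

**Lemma 7.** *Let $\psi$ be a test, and let $0\le\phi\le\Lambda^{-\operatorname{lev}(\mu)}\psi$. Then*
$$\mathbb E_{W\sim\mu}[\phi(W)R_\mu(W,x)]=Y_1(x)+Y_2(x),$$
*where, for a null row $x$ and every $h\ge2$,*
$$\|Y_1\|_h\le C(1-d)\Lambda^2\sqrt{\rho h},\qquad\|Y_2\|_h\le C\Lambda^4\rho h.$$

*Proof.* For $S\subseteq F$, let $b_S=\mathbb E_\mu[\phi z_S]$, and put
$$P_1=\sum_{|S|=1}b_S\zeta_S,\qquad P_2=\sum_{|S|\ge2}b_S\zeta_S.$$
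By (7), the identity holds with $Y_1=(1-d)\mathbf 1_{\mathcal E}\bar LP_1$ and $Y_2=\mathbf 1_{\mathcal E}\bar LP_2$.

Conditioning $\mu$ on $S\subseteq W$ raises its level by $|S|$, so $\phi$ satisfies the hypotheses of Lemma 5. With $\kappa=4\beta^2\Lambda^2\rho_r\le C\Lambda^2\rho$, we obtain
$$\beta^{2t}\sum_{|S|=t}b_S^2\le(\beta^2\rho_r)^t\,\|\phi^{=t}\|_2^2\le\kappa^t.$$
We first take norms under $\bar{\mathbb P}$. By (1), $\|P_1\|_h\le\sqrt{h\kappa}$ for all $h\ge2$, and $\|P_2\|_h\le2h\kappa$ whenever $h\kappa\le1/2$.

For larger $h$ we use the second closure property. Whenever $\bar L(x)>0$, equations (5) and (7) give
$$b_\emptyset+P_1(x)+P_2(x)=\mathbb E_{\mu^x}\phi\in[0,\Lambda].$$
Since $b_\emptyset\in[0,1]$, it follows that $|P_2|\le\Lambda+|P_1|$. For $h\kappa>1/2$ this yields $\|P_2\|_h\le\Lambda+\sqrt{h\kappa}\le4\Lambda h\kappa$.

Finally, $\mathbb E_0|\mathbf 1_{\mathcal E}\bar LP_i|^h\le\Lambda^{h-1}\bar{\mathbb E}|P_i|^h$. Passing from $P_i$ to $Y_i$ therefore costs at most a factor $\Lambda$. ∎

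### 4.4 Proof of Theorem 2

**The modified stream.** Let $s_u$ be the state after $u$ rows. We regard states at different times as distinct, and consider only reachable states. These all have positive probability under $\mathbb P_0$.

We construct a modified stream by induction on $u$, marking some runs as *discarded*. First draw $W$ from the prior, and discard the run if $|W|>4\delta$. For a state $s$ at time $u\in\{0,\dots,m\}$, define
$$\nu_s(W)=\frac{\Pr[\text{the hidden set is }W\text{ and the run reaches }s\text{ undiscarded}]}{\mathbb P_0[s_u=s]}.$$
Call $s$ *good* if $\nu_s$ has a cover of cost at most $1+2/\Lambda$, and *bad* otherwise. A run that reaches a bad state is discarded.

For each good $s$, fix such a cover and write
$$\nu_s=\chi\cdot\Big(\sum_\mu w_\mu\mu+\eta\Big),\qquad0\le\chi(W)\le1,$$
with $\chi=0$ where $\nu_s=0$. An undiscarded run at $(W,s)$ selects one of the terms $w_\mu\mu(W)$ or $\eta(W)$, with probability proportional to its value. If it selects $\eta$, it is discarded. If it selects $\mu$ and $u<m$, its next row has density $f_\mu(W,\cdot)$. Discarded runs continue with the true density.

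By Lemma 6, convexity and the chain rule, the divergence of the modified stream from the planted stream, jointly with $W$, is at most $C\Lambda m\pi^2\delta^d$. This is $o(1)$ by (3). By Pinsker's inequality, it suffices to prove the theorem for the modified stream.

Let $x$ denote row $u+1$. The construction gives the recursion
$$\nu_{s_{u+1}}(W)=\mathbb E_0\Big[\chi(W)\sum_\mu w_\mu\,\mu(W)\,f_\mu(W,x)\ \Big|\ s_{u+1}\Big].\tag{9}$$
Here $\chi$ and $w_\mu$ belong to $s_u$, and are zero if $s_u$ is bad. We have $\sum_\mu w_\mu\le2$, and $\mathbb E_\mu[\mathbf 1_{\mathcal E}L_W]=\mathbf 1_{\mathcal E}\bar L\le\Lambda$ for every $x$. Hence (3), (8) and (9) imply that $|\nu_s|\le3$ for every state $s$, good or bad.

**Bad states are rare.** Fix a test $\psi$ and put $Z_u=\langle\psi,\nu_{s_u}\rangle$. We study this process under the null stream. Since the prior has level zero, $Z_0\le1$. By (9),
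$$Z_{u+1}\le\mathbb E_0[Z_u+\Delta_u\mid s_{u+1}],\qquad\Delta_u=\pi\sum_\mu w_\mu\,\mathbb E_\mu\big[\chi\psi\,(R_\mu-\mathbb E_0R_\mu)\big].\tag{10}$$

Condition on $s_u$, and apply Lemma 7 to each $\mu$ with $\phi=\Lambda^{-\operatorname{lev}(\mu)}\chi\psi$. The cost of the cover gives $\sum_\mu w_\mu\Lambda^{\operatorname{lev}(\mu)}\le2$. So $\Delta_u$ is a sum of two centered variables whose $h$-norms are at most
$$C(1-d)\Lambda^2\pi\sqrt{\rho h}\qquad\text{and}\qquad C\Lambda^4\pi\rho h.$$

Let $\theta=H/\Lambda^{10}$. By (4), $\theta\Lambda^4\pi\rho=o(1)$, so (2) applies to both variables at $2\theta$. The Cauchy–Schwarz inequality and (4) give
$$\log\mathbb E_0[e^{\theta\Delta_u}\mid s_u]\le\Lambda^9\theta^2\pi^2\rho^{1+d}\le\frac{\theta}{m\Lambda}.$$
Applying Jensen's inequality to (10) and iterating, we get $\mathbb E_0e^{\theta Z_u}\le e^{\theta(1+1/\Lambda)}$ for every $u\le m$. Therefore
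$$\mathbb P_0[Z_u>1+2/\Lambda]\le e^{-H/\Lambda^{11}}.\tag{11}$$

Now let $s$ be any bad state at time $u$. By (6), some test has $\langle\psi,\nu_s\rangle>1+2/\Lambda$. The modified stream was defined without reference to a test, so (11) applies to this $\psi$. It shows that
$$\mathbb P_0[s_u=s]\le e^{-H/\Lambda^{11}}.$$

**Few runs are discarded.** There are at most $2^M$ states at each time. An undiscarded run therefore reaches a bad state at a given time with probability at most $3\cdot2^Me^{-H/\Lambda^{11}}$. It selects $\eta$ at that time with probability at most $2\Lambda^{-j}$, because every chosen cover has $|\eta|\le2\Lambda^{-j}$. The total probability of being discarded is thus at most
$$\Pr[|W|>4\delta]+(m+1)\big(3\cdot2^Me^{-H/\Lambda^{11}}+2n^{-2}\big).$$
This is $o(1)$ by a Chernoff bound and (4).

**Detection and recovery.** A good state has $|\nu_s|\le1+2/\Lambda$. Every set of final states is therefore at most $o(1)$ more likely in the modified stream than in the null stream. This proves the claim about detection.

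Suppose that a good final state outputs a set $\hat W$ with $|\hat W|\le\sqrt n$. A template of level less than $j$ has $|T|<j$. Under such a template,
$$\Pr[|W\cap\hat W|\ge j]\le\sqrt n\,\rho_r\le Cn^{-\varepsilon}.$$
Summing over the cover and averaging over final states shows that $|W\cap\hat W|<j$ with high probability. ∎

## 5 The Cost of Recovering All Clusters

Consecutive rows of one cluster arrive about $m/\ell$ steps apart. Whatever the algorithm learns from one of them must stay in memory until the next arrives. This gives the remaining lower bound.

**Proposition 8.** *For constants $0<q<p<1$, we have $M^*\ge M_1n^{-o(1)}$.*

*Proof.* Take $k'=\lfloor m/(2\ell)\rfloor$ labels of probability $\pi$, and one further label with an empty right cluster. For each *cell* $a=(i,v)$ with $i\le k'$, let $b_a=\mathbf 1[v\in V_i]$ be an independent bit of mean $\rho\le1/4$. The instance is admissible with high probability. We may assume that the algorithm outputs at most $k'+1$ sets.

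Cut the stream into at most $\lceil\ell\rceil$ epochs of length at most $\lceil m/\ell\rceil$. With high probability, each label $i\le k'$ occurs at most $g=O(\log n/\log\log n)$ times in each epoch. By averaging, we can fix the coins and a label sequence with this property so that, with probability at least $1/2$, the instance is admissible and the output is correct.

*The output size.* Each admissible family has probability at most $k'!\,\rho^{k'\delta}$, and there are at most $2^M$ possible outputs. Hence $2^Mk'!\,4^{-k'\delta}\ge1/2$, which gives $M=\Omega(m\delta/\ell)$.

*Each cell is detectable.* Let $\Pi=(\Pi_e)_e$ list the states at the ends of the epochs. Given the other bits $b_{-a}$, consider the Kullback–Leibler divergence of the law of $\Pi$ under $b_a=0$ from its law under $b_a=1$. Let $D_a$ be its average over $b_{-a}$.

For $a=(i,v)$, the event that $V_i\cup\{v\}$ is output is determined by $\Pi$ and $b_{-a}$. Averaged over cells, its probability given $b_a=1$ is at least $\frac12k'\delta/(k'n\rho)=1/4$. Its average probability given $b_a=0$ is $o(1)$, because on an admissible instance each output set is at distance one from at most one cluster. By Pinsker's inequality,
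$$\sum_aD_a=\Omega(k'n).\tag{12}$$

*Detection requires information.* Let $X_{a,e}$ be the entries in column $v$ of the rows with label $i$ in epoch $e$. Their likelihood ratio $L$, of $b_a=1$ against $b_a=0$, lies in $[1/\Gamma,\Gamma]$ with $\Gamma=C^g=n^{o(1)}$.

Fix $b_{-a}$ and $\Pi_{<e}$. Then $\Pi_e$ is obtained from $X_{a,e}$ through a channel that does not depend on $b_a$. Taking expectations under $b_a=0$, the likelihood ratio of $\Pi_e$ is $y=\mathbb E[L\mid\Pi_e]$, which has mean one. The divergence contributed by this epoch is
$$\mathbb E[-\log y]\le\mathbb E\frac{(y-1)^2}{y}\le\Gamma^3\,I(X_{a,e};\Pi_e).$$
The last step uses Pinsker's inequality, since $|y-1|$ is at most $\Gamma$ times the total variation distance between the conditional and unconditional laws of $X_{a,e}$.

By the chain rule and $\Pr[b_a=0]\ge1/2$,
$$\sum_aD_a\le2\Gamma^3\sum_e\sum_aI(X_{a,e};\Pi_e\mid\Pi_{<e},b)\le2\Gamma^3\lceil\ell\rceil M.$$
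The second inequality holds because the $X_{a,e}$ are independent over $a$ given $\Pi_{<e}$ and $b$, and $\Pi_e$ has entropy at most $M$. Combined with (12), this gives $M\ge mn^{1-o(1)}/\ell^2$. ∎

## 6 Proof of Theorem 1

Propositions 3 and 8 give the general bounds, and they give part 1 when $\ell\ge\sqrt m\log n$. If $\ell\le\delta$, then $M_2\le M_1$, so both parts follow from the general bounds.

It remains to treat $\delta<\ell$ and $\ell^2\delta\le mn^{-\varepsilon}$. In this case $\delta\le n^{1/3}$. With high probability, the planted stream is an admissible instance with right clusters $W$ and $\emptyset$, and $\delta\le|W|\le4\delta\le\sqrt n$. A recovery algorithm would thus output $W$ with probability at least $2/3-o(1)$.

Theorem 2(a) applies with every constant $0<\varepsilon'\le\min\{\varepsilon,1/6\}$, and rules this out for memory at most $M_2n^{-\varepsilon'}$. Hence $M^*\ge M_2n^{-o(1)}$. Together with the general bounds, this proves part 2. ∎
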